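# Convergence of Boosting with Structural Sparsity: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Duchi and Singer's convergence theorem states that their regularized variants of AdaBoost and GradBoost converge to the optimum whenever each hypothesis is updated infinitely often. We give a short, self-contained proof that treats all the variants together. Take a cluster point of the iterates at which as many hypotheses as possible satisfy their optimality conditions, and wait until some other hypothesis is updated. This yields a cluster point at which one more condition holds, so the first point was already optimal. The argument uses no strict convexity, no continuity of the update map, and no bound on the time between updates. We also derive the progress bounds and the $\ell_\infty$ fixed-point theorem in a few lines each.

**Keywords:** Boosting, coordinate descent, mixed-norm regularization, free-steering convergence.

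## 1. Introduction and problem setting

Boosting builds a predictor by adjusting the weights of a few base hypotheses at a time. Duchi and Singer (2009), henceforth DS, showed how to combine these adjustments with penalties that remove whole groups of weights. Their main convergence result, Theorem 11 of DS, lets the booster choose hypotheses in any order, provided that none is abandoned. This freedom is the main difficulty. A round can make no progress far from the optimum, and the weights can travel a long way between two updates of the same hypothesis.

We now fix the setting. The instances are $x_1,\dots,x_m\in\mathbb R^n$, with one coordinate per hypothesis. The weights form a matrix $W\in\mathbb R^{n\times k}$ whose $j$th *row* $w_j$ belongs to hypothesis $j$. With scores $z_i=W^\top x_i$, the multitask and multiclass losses are

$$
L(W)=\sum_{i,r}\log\bigl(1+e^{-y_{i,r}z_{i,r}}\bigr)
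\qquad\text{and}\qquad
L(W)=\sum_{i}\log\sum_{r}e^{z_{i,r}-z_{i,y_i}} .
$$

In the first, $y_{i,r}=\pm1$. In the second, $k\ge2$ and $y_i\in[k]=\{1,\dots,k\}$. Both losses are nonnegative, convex and smooth. We write $g_j(W)$ for row $j$ of $\nabla L(W)$. The objective is

$$
Q(W)=L(W)+\sum_{j=1}^n h(w_j),\qquad h=\lambda\|\cdot\|_p,\quad \lambda>0,\quad p\in\{2,\infty\}.
$$

Binary classification with an $\ell_1$ penalty is the multitask case with $k=1$.

On round $t$ the booster picks a *template* $a^t\in\mathbb R^n_+$. Rows with $a_j^t=0$ stay fixed. Every other row is *updated* to $w_j^{t+1}=w_j^t+a_j^td_j^t$, where

$$
d_j^t\in\operatorname*{argmin}_{d\in\mathbb R^k}\ \Bigl\{a_j^t\,\psi_j(W^t,d)+h(w_j^t+a_j^td)-h(w_j^t)\Bigr\}. \tag{1}
$$

This is the common form of Eqs. (7), (21), (22), (28), (31) and (33) of DS. The algorithms differ in the surrogate $\psi_j$ and in the templates they admit. Each surrogate is bounded below in $d$, so the minimum is attained. We use two further properties.

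**(P1)** The function $\psi_j(W,d)$ is continuous in $W$, and convex and differentiable in $d$. At $d=0$ it has value $0$ and gradient $g_j(W)$.

**(P2)** If $a$ is an admissible template and $\Delta$ has rows $a_jd_j$, then
$$L(W+\Delta)-L(W)\le\sum_j a_j\psi_j(W,d_j).$$

We verify these properties for AdaBoost in Sec. 2 and for GradBoost in Sec. 3. In Sec. 4 we check that the explicit updates of DS solve (1), and reprove their Theorem 4 along the way. The convergence proof is in Sec. 5 and can be read immediately. The two appendices concern the scope of the statement and are not used in that proof. Throughout, we assume only basic subdifferential calculus.

**Related work:** The exponential progress bound and its proof by convexity are due to Collins et al. (2002), and Dudík et al. (2007) combined such bounds with an $\ell_1$ penalty. The quadratic bounds follow Dekel et al. (2005) and DS. We obtain them from the lemma of Hoeffding (1963); the multiclass curvature constant goes back to Böhning (1992).

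The convergence argument of DS, in their Lemmas 12–14, shows that the updates depend continuously on the weights. It then bounds the progress of every round by one continuous auxiliary function that vanishes only at minimizers. That suits a fixed template touching all rows. For a general schedule no such function exists, since a round may select only rows that have no reason to move. We know of no earlier proof that covers all the variants under every schedule the theorem allows.

The standard deterministic analyses of block coordinate descent assume a greedy rule or a bounded time between updates (Luo and Tseng, 1992; Tseng and Yun, 2009; Razaviyayn et al., 2013). Yang (2026) allows unbounded gaps, even for nonconvex problems, but needs blocks to be selected while their residuals are large. Unrestricted schedules are known as *free steering*. Ortega and Rheinboldt (1970) treat them for smooth, uniformly convex functions, and Kiwiel (1997) for dual ascent on strictly convex costs with linear constraints.

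The device of waiting for the first index outside a given set is classical. We take it from the study of products of paracontractions (Elsner et al., 1992). There, monotonicity of a distance keeps the iterates near the same cluster point during the wait. Our proof lets the cluster point move and shows that no optimality condition is lost when it does.

## 2. AdaBoost with $\ell_1$ and $\ell_1/\ell_\infty$ regularization

One identity handles both losses. Each summand of $L$ has the form $\log\sum_C e^{\langle C,W\rangle}$, where $C$ runs through a finite list of matrices. For the multitask summand $\nu=(i,r)$, the list consists of $0$ and $-y_{i,r}x_ie_r^\top$. For the multiclass summand $\nu=i$, it consists of $x_i(e_r-e_{y_i})^\top$ for $r\in[k]$. Draw $C^\nu$ from its list with probability proportional to $e^{\langle C,W\rangle}$. These probabilities are the importance weights of boosting, and

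$$
L(W+\Delta)-L(W)=\sum_\nu\log\mathbb E\,e^{\langle C^\nu,\Delta\rangle},
\qquad \nabla L(W)=\sum_\nu\mathbb E\,C^\nu . \tag{2}
$$

In this notation, the correlations and the surrogate of AdaBoost are

$$
\mu^\pm_{j,r}=\sum_\nu\mathbb E\,[\mp C^\nu_{j,r}]_+ ,\qquad
\psi_j(W,d)=\sum_r\Bigl(\mu^+_{j,r}(e^{-d_r}-1)+\mu^-_{j,r}(e^{d_r}-1)\Bigr).
$$

A template is admissible if $\max_i\sum_ja_j|x_{i,j}|$ is at most $1$ (multitask) or $1/2$ (multiclass). In both cases, $\sum_{j,r}a_j|C_{j,r}|\le1$ for every listed $C$.

**Lemma 1 (AdaBoost progress bound)** *The AdaBoost surrogate satisfies (P1) and (P2).*

**Proof** Property (P1) is immediate, since $\mu^-_{j,r}-\mu^+_{j,r}=g_{j,r}$ by (2). The function $e^x-1$ is convex and vanishes at $0$, and the weights $a_j|C_{j,r}|$ sum to at most one. Hence

$$
e^{\langle C,\Delta\rangle}-1\le\sum_{j,r}a_j|C_{j,r}|\bigl(e^{\operatorname{sign}(C_{j,r})d_{j,r}}-1\bigr).
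$$

Apply $\log u\le u-1$ in (2) and insert this bound to get (P2). ■

## 3. GradBoost with $\ell_1$ and mixed-norm regularization

GradBoost admits the templates with $\sum_{i,j}a_jx_{i,j}^2\le1$. Its surrogate is

$$
\psi_j(W,d)=g_j(W)\cdot d+\kappa\|d\|_2^2 ,
$$

with $\kappa=1/8$ (multitask) or $\kappa=1/4$ (multiclass).

**Lemma 2 (GradBoost progress bound)** *The GradBoost surrogate satisfies (P1) and (P2).*

**Proof** Only (P2) needs an argument. Suppose a random variable $Z$ takes values in an interval of length $\rho$. The second derivative of $\theta\mapsto\log\mathbb E e^{\theta Z}$ is the variance of a distribution on that interval, so it is at most $\rho^2/4$. Taylor's formula gives Hoeffding's bound $\log\mathbb Ee^Z\le\mathbb EZ+\rho^2/8$.

Apply this to $Z=\langle C^\nu,\Delta\rangle$, and put $u_i=\sum_ja_jx_{i,j}d_j$. A multitask summand has $\rho^2=u_{i,r}^2$. A multiclass summand has $\rho^2=\max_{r,s}(u_{i,r}-u_{i,s})^2\le2\|u_i\|_2^2$. By (2) and Cauchy–Schwarz,

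$$
L(W+\Delta)-L(W)-\langle\nabla L(W),\Delta\rangle
\le\kappa\sum_i\|u_i\|_2^2
\le\kappa\Bigl(\sum_{i,j}a_jx_{i,j}^2\Bigr)\sum_ja_j\|d_j\|_2^2 .
$$

The factor in parentheses is at most one. ■

## 4. Solving the regularized row problems

DS give explicit recipes for their updates, and we check here that these solve (1). Recall that $s\in\partial h(w)$ exactly when the dual norm of $s$ is at most $\lambda$ and $s\cdot w=h(w)$.

Let $f_1,\dots,f_k:\mathbb R\to\mathbb R$ be convex, differentiable and bounded below. Suppose each $f_r'$ has at most one zero $\tilde\theta_r$. If it has none, put $\tilde\theta_r=+\infty$ when $f_r'<0$ and $\tilde\theta_r=-\infty$ when $f_r'>0$.

**Theorem 3 (Theorem 4 of DS)** *Let $F(\theta)=\sum_rf_r(\theta_r)+\lambda\|\theta\|_\infty$, and let $\theta^\star$ be a minimizer of $F$.*

*(i) The zero vector minimizes $F$ if and only if $\sum_r|f_r'(0)|\le\lambda$.*

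*(ii) For every $r$, $\ f_r'(0)\theta_r^\star\le f_r'(\theta_r^\star)\theta_r^\star\le0$.*

*(iii) (a) If $|\theta^\star_r|<\|\theta^\star\|_\infty$, then $f_r'(\theta_r^\star)=0$ and $\theta_r^\star=\tilde\theta_r$. (b) For every $r$, $|\tilde\theta_r|\ge|\theta_r^\star|$. (c) If $\theta^\star\ne0$, then $\sum_r|f_r'(\theta_r^\star)|=\lambda$.*

**Proof** Put $s_r=-f_r'(\theta_r)$. A vector $\theta$ is a minimizer exactly when

$$
\|s\|_1\le\lambda\quad\text{and}\quad s\cdot\theta=\lambda\|\theta\|_\infty . \tag{3}
$$

At $\theta=0$ this is (i). At $\theta=\theta^\star$ it forces equality throughout

$$
s\cdot\theta\le\sum_r|s_r||\theta_r|\le\|s\|_1\|\theta\|_\infty\le\lambda\|\theta\|_\infty .
$$

The first equality says that $s_r\theta_r\ge0$ for all $r$. Since $f_r'$ is nondecreasing, this gives (ii) and (b). The second equality gives (a), and the third gives (c). ■

Now write (1) in terms of the new row $\theta=w+ad$. Its smooth part is a sum of strictly convex functions $f_r(\theta_r)$. The only exception is AdaBoost with a feature that vanishes on the whole sample, where the solution is $\theta=0$.

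**The $\ell_\infty$ update** (Figs. 2, 3 and 5 of DS). The routine returns zero if the test in (i) succeeds. Otherwise it flips signs and sorts so that $\tilde\theta_1\ge\dots\ge\tilde\theta_k\ge\tilde\theta_{k+1}:=0$. It solves $\sum_{r\le l}f_r'(\xi_l)=-\lambda$ for $l=1,2,\dots$, stops once $\xi_l\ge\tilde\theta_{l+1}$, and returns $\theta_r=\min\{\tilde\theta_r,\xi_l\}$.

It does stop, because $\xi_k>0$. At the stopping index we also have $\xi_l<\tilde\theta_l$. Indeed, for finite $\tilde\theta_l$ we have $\sum_{r\le l}f_r'(\tilde\theta_l)=\sum_{r<l}f_r'(\tilde\theta_l)>-\lambda$, since $l=1$ or $\xi_{l-1}<\tilde\theta_l$. Thus $s$ is nonnegative, sums to $\lambda$, and is supported where $\theta_r=\|\theta\|_\infty$. So (3) holds.

**The scalar AdaBoost update** (Fig. 1 of DS). This is the case $k=1$ with $f'(\theta)=\mu^-e^{d}-\mu^+e^{-d}$. The new weight is zero if $|f'(0)|=|\mu^+e^{w/a}-\mu^-e^{-w/a}|\le\lambda$. Otherwise $f'(\theta)=\lambda\operatorname{sign}f'(0)$, and solving for $e^d$ gives the formulas in the figure.

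**The shrinkage updates** (Figs. 4 and 6 of DS). Put $\tau=a/(2\kappa)$ and $y=w-\tau g$. For GradBoost with $p=2$ or $k=1$, the optimality condition is $(y-\theta)/\tau\in\partial h(\theta)$. Substitution shows that it holds for

$$
\theta=\bigl[1-\tau\lambda/\|y\|_2\bigr]_+\,y\qquad(\theta=0\text{ if }y=0). \tag{4}
$$

## 5. Convergence properties

Call row $j$ *stationary* at $W$ if $-g_j(W)\in\partial h(w_j)$, and let $S(W)$ be the set of stationary rows. Define the *score* of row $j$ by

$$
\Gamma_j(W)=\max_{d}\ \bigl\{h(w_j)-h(w_j+d)-\psi_j(W,d)\bigr\}\ \ge 0 .
$$

**Lemma 4 (Partial optimality)** *For $J\subseteq[n]$, we have $J\subseteq S(W)$ if and only if $W$ minimizes $Q$ among the matrices that agree with $W$ on the rows outside $J$.*

**Proof** As a function of the rows in $J$, the objective is convex. Its subdifferential at $W$ is the product of the sets $g_j(W)+\partial h(w_j)$ over $j\in J$. This product contains zero exactly when $J\subseteq S(W)$. ■

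**Lemma 5 (Scores)** *(a) On every round, $Q(W^t)-Q(W^{t+1})\ge\sum_j\min\{1,a_j^t\}\,\Gamma_j(W^t)$.*

*(b) If $V^l\to V$ and $\Gamma_j(V^l)\to0$, then $j\in S(V)$.*

**Proof** (a) By (P2), $Q(W^{t+1})-Q(W^t)$ is at most the sum of the minimum values in (1). Fix an updated row, drop the indices, and put $b=\min\{1,a\}$. By convexity, the value of (1) at $(b/a)d$ is

$$
a\psi\bigl(\tfrac ba d\bigr)+h(w+bd)-h(w)\le b\bigl(\psi(d)+h(w+d)-h(w)\bigr).
$$

Minimizing over $d$ bounds the contribution of this row by $-b\,\Gamma_j(W^t)$.

(b) For each fixed $d$, passing to the limit gives $\psi_j(V,d)+h(v_j+d)\ge h(v_j)$. So $d=0$ minimizes the left side, which by (P1) means $0\in g_j(V)+\partial h(v_j)$. ■

The theorem below covers all five cases listed by DS: AdaBoost and GradBoost with the $\ell_1$ penalty, their multitask and multiclass versions with the $\ell_1/\ell_\infty$ penalty, and GradBoost with the $\ell_1/\ell_2$ penalty.

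**Theorem 6 (Theorem 11 of DS)** *Run any of these algorithms from any $W^1$. Let the templates come from a finite set or, more generally, have their nonzero entries bounded away from zero. If every row is updated infinitely often, then $Q(W^t)$ decreases to $\min Q$, and the distance from $W^t$ to the set of minimizers tends to zero. In particular, $W^t$ converges to the minimizer whenever that is unique.*

**Proof** By Lemma 5(a), $Q(W^t)$ decreases to a limit. The iterates are bounded because $\sum_jh(w_j^t)\le Q(W^1)$. They therefore have cluster points, and $Q$ equals the limit at each of them.

Choose a cluster point $W=\lim_l W^{t_l}$ for which $S=S(W)$ has the largest possible size. We claim that

$$
S(V)=S\quad\text{for every cluster point $V$ that agrees with $W$ outside $S$.} \tag{5}
$$

By Lemma 4, $W$ minimizes $Q$ among the matrices that agree with it outside $S$. Since $Q(V)=Q(W)$, so does $V$. Lemma 4 now gives $S\subseteq S(V)$, and maximality gives equality.

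Suppose that $S\ne[n]$. Let $t_l'\ge t_l$ be the first round on which a row outside $S$ is updated. Passing to a subsequence, we may assume that the same row $j\notin S$ is updated on all these rounds and that $W^{t_l'}\to V$. The matrices $W^{t_l}$ and $W^{t_l'}$ agree outside $S$, so $S(V)=S$ by (5). On the other hand, the decrease of $Q$ on round $t_l'$ tends to zero, while $a_j^{t_l'}$ stays away from zero. Lemma 5 gives $\Gamma_j(W^{t_l'})\to0$ and then $j\in S(V)$, a contradiction.

Hence $S=[n]$, and $W$ minimizes $Q$ by Lemma 4. Every cluster point has the same value, so every cluster point is a minimizer. Since the iterates are bounded, the theorem follows. ■

The statement makes explicit two points that DS leave informal.

First, DS do not specify the template set, although each concrete set they propose is finite. Some condition is necessary, because templates that shrink summably can stall the algorithm. Appendix A shows this and extends the theorem to arbitrary admissible templates with $\sum_ta_j^t=\infty$ for every $j$.

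Second, when there are several minimizers, convergence to the optimum means convergence to the optimal set, as in the proof of Lemma 14 of DS. Appendix B shows that the theorem would be false if it asserted convergence to a single point.

## 6. Conclusion

The convergence of regularized boosting rests on two facts. A row updated along a convergent subsequence is stationary at the limit. Moving only stationary rows, at no change in the objective, leaves those rows stationary. The particular boosting algorithm enters only through (P1) and (P2), so the proof applies to other surrogates with these properties and to any norm on the rows.

## Appendix A. Vanishing templates

Consider GradBoost on the single example $x=y=1$, with $w^1=0$ and $\lambda<1/2$. The minimizer is $\log(1/\lambda-1)$. By (4), round $t$ moves the weight by at most $4a^t(1+\lambda)\le6a^t$. For any summable sequence of templates, the algorithm therefore misses the optimum once $\lambda$ is small enough. Excluding summable templates is all that is needed.

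**Theorem 7** *The conclusion of Theorem 6 holds for any admissible templates with $\sum_ta_j^t=\infty$ for every $j$.*

**Proof** Put $b_j^t=\min\{1,a_j^t\}$, so that $\sum_tb_j^t=\infty$. The first two paragraphs of the proof of Theorem 6 apply unchanged, and we take $W$ and $S$ from there. We first show that, for some constant $B>0$, all $j$ and all large $t$,

$$
\|w_j^{t+1}-w_j^t\|_\infty\le Bb_j^t . \tag{6}
$$

Since the iterates are bounded, it suffices to bound $d=d_j^t$. Comparison with $d=0$ in (1) gives

$$
\psi_j(W^t,d)\le\frac{h(w)-h(w+ad)}a\le h(d). \tag{7}
$$

For GradBoost this bounds $d$, because $\psi_j$ grows quadratically and the gradients are bounded.

For AdaBoost we have $h=\lambda\|\cdot\|_\infty$. Each $\mu^\pm_{j,r}$ is either identically zero or positive and continuous. In the latter case it stays between positive constants along the run. Choose $r$ with $|d_r|=\|d\|_\infty$, and assume by symmetry that $d_r>0$. For a constant $M$ we have $\psi_j\ge\mu^-_{j,r}e^{d_r}-M$. There are three cases.

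- If $\mu^-_{j,r}>0$, then (7) gives $\mu^-_{j,r}e^{d_r}-M\le\lambda d_r$, which bounds $d_r$.
- If $\mu^-_{j,r}=0<\mu^+_{j,r}$, then $\psi_j$ is strictly decreasing in $d_r$. Every update of row $j$ thus ends with $w_{j,r}=\|w_j\|_\infty$, since otherwise this entry could be raised at no cost in $h$. From the second update on, the middle term of (7) equals $-\lambda d_r$, so $d_r\le M/\lambda$.
- If both vanish, feature $j$ is zero on the sample. The row is zero after its first update and never moves again.

This proves (6).

Suppose that $S\ne[n]$, and put $\rho_t=\sum_{j\notin S}\|w_j^t-w_j\|_\infty$. There is an $\varepsilon>0$ such that $\Gamma_j(W^t)\ge\varepsilon$ whenever $j\notin S$, $t\ge1/\varepsilon$ and $\rho_t<\varepsilon$. Otherwise, compactness and Lemma 5(b) would give a cluster point violating (5). For large $t$ with $\rho_t<\varepsilon$, Lemma 5(a) and (6) yield

$$
Q(W^t)-Q(W^{t+1})\ge\varepsilon\sum_{j\notin S}b_j^t\ge\frac\varepsilon B(\rho_{t+1}-\rho_t). \tag{8}
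$$

Put $\Phi_t=\rho_t+(B/\varepsilon)\bigl(Q(W^t)-Q(W)\bigr)\ge\rho_t$. By (8), $\Phi_{t+1}\le\Phi_t$ whenever $t$ is large and $\Phi_t<\varepsilon$. Since $\Phi_{t_l}\to0$, we get $\rho_t<\varepsilon$ for all large $t$. Summing the first inequality of (8) then gives $\sum_tb_j^t<\infty$ for $j\notin S$, a contradiction. So $S=[n]$, and we conclude as before. ■

## Appendix B. A run whose weights do not converge

**Proposition 8** *There are a three-class sample, a $\lambda>0$, and a run of $\ell_1/\ell_2$ GradBoost from $W^1=0$ that uses finitely many templates and updates every row infinitely often, for which $W^t$ has no limit.*

**Proof** There are eight rows, $u_1,\dots,u_4$ and $v_1,\dots,v_4$. Examples come in groups of four that share a $0/1$ feature vector. For each $i\in\{1,2\}$ and $j\in\{3,4\}$, a group with labels $1,1,2,3$ activates $u_i,v_i,u_j,v_j$. For each $j\in[4]$, a group with labels $1,2,2,3$ activates $v_j$ alone. Writing $f$ and $\tilde f$ for the losses of the two kinds of group,

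$$
L=\sum_{i=1}^2\sum_{j=3}^4 f(z_{ij})+\sum_{j=1}^4\tilde f(v_j),\qquad z_{ij}=u_i+v_i+u_j+v_j .
$$

All gradient rows lie in the plane $H\subset\mathbb R^3$ of vectors with coordinate sum zero. By (4), so do all rows of the iterates, and we work in $H$. There $f$ and $\tilde f$ are strictly convex and coercive, with minimizers that are positive multiples of $(2,-1,-1)$ and $(-1,2,-1)$.

*The minimizers.* By strict convexity, all minimizers of $Q$ share the same $z_{ij}$ and $v_j$. By symmetry, $z_{ij}=z$ and $v_j=v$ for all indices. Each $u_j$ then has gradient $\gamma=2\nabla f(z)$, and stationarity makes $u_j$ a multiple of $\gamma$. As $\lambda\to0$, the vectors $z$ and $v$ tend to the minimizers of $f$ and $\tilde f$. Fix $\lambda$ so small that $z$ and $v$ are linearly independent. Then $u_1+u_3=z-2v\ne0$ at every minimizer, and the line $\Lambda=v+\mathbb R\gamma$ misses the origin.

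*Freezing one row.* Fix $v_1\notin\Lambda$ and minimize over the other seven rows. We claim that every solution has $u_3=u_4=0$. Strict convexity and the symmetry $3\leftrightarrow4$ give $z_{i3}=z_{i4}$. So $u_1$ and $u_2$ have gradients $\gamma_i=2\nabla f(z_{i3})$ of norm at most $\lambda$, while $u_3$ and $u_4$ have gradient $(\gamma_1+\gamma_2)/2$. If $\gamma_1\ne\gamma_2$, this average has norm less than $\lambda$, which forces $u_3=u_4=0$.

If instead $\gamma_1=\gamma_2$, then $u_1+v_1=u_2+v_2$. Replacing $(u_1,v_1)$ by $(u_2,v_2)$ preserves every $z_{ij}$ and makes all eight rows stationary. Hence $\gamma_1=\gamma_2=\gamma$ and $v_2=v$. The original $u_1$ and $u_2$ are then multiples of $\gamma$, so $v_1=v+u_2-u_1\in\Lambda$, a contradiction. This proves the claim. Symmetrically, freezing $v_3\notin\Lambda$ forces $u_1=u_2=0$.

*Avoiding the line.* Use singleton templates with five distinct values in $(0,1/12]$. They are admissible, since each feature is active on at most twelve examples. Write $\Lambda=\{x\in H:c\cdot x=1\}$. If (4) moves a row $w\notin\Lambda$ onto $\Lambda$, then

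$$
(c\cdot y-1)^2\|y\|_2^2=\tau^2\lambda^2(c\cdot y)^2,\qquad y=w-\tau g .
$$

For $w\ne0$, this is an equation of degree at most four in $\tau$ that fails at $\tau=0$. For $w=0$, the new row is $\tau$ times a fixed vector, so at most one $\tau$ is bad. In either case, one of the five templates keeps the row off $\Lambda$. We can therefore keep $v_1$ and $v_3$ off $\Lambda$ forever.

*The schedule.* Proceed in phases $N=1,2,\dots$. In an odd phase, freeze $v_1$ and cycle through the other rows. The proof of Theorem 6 applies unchanged to these seven rows, so $u_3$ and $u_4$ would tend to zero if the phase never ended. End it after at least one full cycle, once $\|u_3\|_2+\|u_4\|_2<1/N$. In an even phase, freeze $v_3$ and do the same for $u_1$ and $u_2$.

Every row is updated infinitely often, so by Theorem 6 a limit of $W^t$ would minimize $Q$. It would also have $u_1=u_3=0$, which no minimizer does. ■
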